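# The noise spectrum of least squares quantum tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral thresholding estimates a state $\rho$ of $k$ ions by discarding the eigenvalues of the least squares estimator (LSE) that fall below a "noise level". This level is taken to depend only on $k$ and on the number $n$ of repetitions per Pauli setting. We ask what the noise eigenvalues actually are. They turn out to be governed by an operator $V(\rho)$, the average reduced state of a random third of the ions. For every state, the LSE (padded with zeros) is unitarily equivalent, up to an error exponentially small in $k$, to a deterministic block matrix built from $\rho$ and $\sqrt{V(\rho)/n}$. Product, GHZ and W states therefore produce spurious eigenvalues at fixed, computable positions, exponentially larger than those of a typical state. We then prove that the cross-validated truncation of the LSE has mean square error $O(H_k(r)/n)$ on states of rank $r$, where $H_k(r)$ is the sum of the $r$ largest numbers $(2/3)^{|x|}$, $x\in\{0,1\}^k$. This improves the known bounds by a power of the dimension $d=2^k$ whenever $r=d^a$ with $0<a<0.97$. No estimator that keeps the eigenvectors of the LSE has a better rate, and no fixed threshold in the rank-penalised estimator attains it at all ranks.

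## 1 Introduction

The standard way of characterising the joint state of $k$ trapped ions is to measure it $n$ times in each of the $3^k$ product Pauli bases [3]. This scheme, known as multiple ions tomography (MIT), uses $N=n3^k$ samples. Its least squares estimator $\widehat\rho_n$ is unbiased and easy to compute, but for a state of low rank it has many spurious eigenvalues of both signs.

Butucea, Guţă and Kypraios [1], following [4], proposed to remove all eigenvalues below a noise level $\nu$ given by a bound on $\|\widehat\rho_n-\rho\|$. The level announced in [1] was later corrected [2], and the bound in current use has $\nu^2$ of order $k/n$ [5]. The same paper [1] also introduced a cross-validated choice of the truncation rank, which it studied by simulation.

The argument of [1] starts from a plot of the eigenvalues of the LSE against those of the state. Our question is: *for a given state, where do the points of that plot lie?* The answer involves the *noise operator*
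$$
V(\rho)=\mathbb E_A\,[\rho_A\otimes \mathbf 1_{A^c}],
$$
where $A$ contains each ion independently with probability $1/3$ and $\rho_A$ is the reduced state.

In Theorem 1 we show that the noise level is $\sqrt{\|V(\rho)\|/n}$, within a factor $2+o(1)$. It is thus a measure of how pure the marginals are. It is largest for pure product states and exponentially smaller for highly entangled ones.

Our main result, Theorem 2, locates the individual eigenvalues. Up to a unitary which fixes the leading eigenvectors of $\rho$, and up to an exponentially small error,
$$
\widehat\rho_n\oplus 0\;\approx\;\begin{pmatrix}\rho&\sqrt{V(\rho)/n}\\ \sqrt{V(\rho)/n}&0\end{pmatrix}.
$$
So the large noise eigenvalues are asymptotically not random. For a pure product state they form a ladder $\pm\sqrt{(2/3)^j/n}$ with multiplicities $\binom kj$, $j\geq1$. The formula also shows that part of the state is carried by eigenvectors with *negative* eigenvalues.

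We then determine how accurate spectral methods can be. Theorem 3 is an oracle inequality for the cross-validated estimator of [1], valid for all states, all $k$ and all admissible $n$. It gives the rate $H_k(r)/n$ at rank $r$. Theorem 4 shows that this rate is optimal, up to an absolute constant, among all estimators that modify only the eigenvalues of the LSE.

The closest earlier work is that of Knips et al. [6]. They derived a semicircle law of radius $2\sqrt{(5/6)^k/n}$ for the completely mixed state, and applied it to noisy low rank states. They observed a distortion for eigenstates of a measurement basis, but expected the support to be roughly unchanged. We prove that their radius is correct for typical states, and that it fails by an exponential factor for product, GHZ and W states. Wigner-type descriptions of tomographic errors also appear in [7, 8].

To our knowledge, the best previous bound on the mean square error at rank $r$ in MIT is of order $\min\{rk,(5/3)^k\}/n$. The first term comes from [5], where the second moment formula behind $V(\rho)$ is computed and then bounded by its worst case. The second term is the risk of the LSE itself, which underlies the full rank results of [9]. For pure states, [10] obtains a nearly optimal rate with a different Pauli design and a non-spectral estimator.

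Our proofs use the matrix concentration theory of [11–13]. We also borrow several ideas: ordering rows by their variance [16], the eigenvalues $\pm\sqrt{\text{degree}}$ created by high degree vertices of a random graph [17], King's treatment of entanglement breaking channels [15], and the use of Ky Fan norms in rank selection [18].

Section 2 introduces the model and the noise operator. Section 3 describes the spectrum of the LSE. Sections 4 and 5 contain the upper and lower bounds on the risk, and Section 6 works out examples. The longer proofs are collected in the Appendix.

## 2 Multiple ions tomography and the noise operator

A setting $\mathbf s\in\{x,y,z\}^k$ gives the outcome $\mathbf o\in\{\pm1\}^k$ with probability $p_\rho(\mathbf o|\mathbf s)=\mathrm{Tr}(\rho P^{\mathbf s}_{\mathbf o})$, where $P^{\mathbf s}_{\mathbf o}=\bigotimes_i P^{s_i}_{o_i}$ and $P^s_o=(\mathbf 1+o\sigma_s)/2$. The LSE is the average, over the $N$ observations, of the matrices
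$$
X(\mathbf s,\mathbf o)=\bigotimes_{i=1}^k\big(3P^{s_i}_{o_i}-\mathbf 1\big),
$$
see [1, 5]. Its error $Z:=\widehat\rho_n-\rho=\sum_{i=1}^N Z_i$ is a sum of independent centred matrices, one for each observation.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The Ky Fan norm $\|Y\|_{(m)}$ is the Euclidean norm of the $m$ largest singular values of $Y$. The eigenvalues of $\rho$ are $\lambda_1\ge\lambda_2\ge\dots$, extended by zeros, and $\mathcal S_{d,r}$ is the set of states of rank at most $r$. The letter $C$ denotes absolute constants. Two numbers recur:
$$
\bar v=(5/6)^k,\qquad \beta=(2/3)^k=(4/5)^k\,\bar v .
$$

Let $\Phi(Y)=(Y+2\,\mathrm{Tr}(Y)\mathbf 1)/3$ on one ion. The noise operator is
$$
V=V(\rho):=\Phi^{\otimes k}(\rho)=\sum_{A\subseteq\{1,\dots,k\}}\left(\tfrac13\right)^{|A|}\left(\tfrac23\right)^{k-|A|}\rho_A\otimes\mathbf 1_{A^c}. \tag{2.1}
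$$
Its eigenvalues $1\ge v_1\ge\dots\ge v_d>0$ have mean $\bar v$, so that
$$
h_\rho(m):=v_1+\dots+v_m\ \ge\ m\bar v .
$$

**Proposition 1.** *For every state and every $n\ge1$:*

1. $V-\beta\mathbf 1\le n\,\mathbb EZ^2\le V$;
2. $n\,\mathbb E|\mathrm{Tr}(OZ)|^2\le\beta\|O\|_2^2$ *for every complex matrix* $O$;
3. $\|Z_i\|\le2\beta/n$ *and* $\|Z_i\|_2\le2\sqrt{\beta}/n$.

*Proof.* See Appendix 8.1. The upper bound in item 1 is contained in [5], and item 2 is a known variance bound for classical shadows [14].

For a pure product state, $V$ has the eigenvalues $(2/3)^j$ with multiplicities $\binom kj$. List them as $w_1\ge\dots\ge w_d$ and put
$$
H_k(m):=w_1+\dots+w_m .
$$
Up to a factor two, no state is noisier.

**Proposition 2.** *For every state and every $m\le d$ we have $h_\rho(m)\le 2H_k(m)$.*

*Proof.* See Appendix 8.2.

## 3 The spectrum of the least squares estimator

### 3.1 The noise level

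For $\varepsilon\in(0,1)$ let $\delta=C_0(4/5)^{k/4}\log(2d/\varepsilon)$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *For every state and every $n\ge 1$, with probability at least $1-\varepsilon$,*
$$
\|Z\|\le(2+\delta)\sqrt{v_1/n},\qquad \|Z\|_{(m)}\le3(2+\delta)\sqrt{h_\rho(m)/n}\quad\text{for all }m\le d .
$$
*Moreover,*
$$
\big(1-(4/5)^k\big)\frac{h_\rho(m)}n\le\mathbb E\|Z\|_{(m)}^2\le C\,\frac{h_\rho(m)}n. \tag{3.1}
$$

*Proof.* See Appendix 8.3.

To interpret $v_1$, let $\gamma=\mathrm{Tr}(\rho V)=\mathbb E_A\mathrm{Tr}\rho_A^2$ be the mean purity of a random third of the ions. Since $\|\rho_A\|\le\|\rho_A\|_2$, we have $\gamma\le v_1\le\sqrt\gamma$. Hence, for fixed $n$ and $k\to\infty$, the error $\mathbb E\|Z\|^2$ vanishes if and only if $\gamma\to0$.

The next result shows that the noise operator can be read from the data, and evaluates it for typical states.

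**Proposition 3.** *(a) For every state, $\mathbb E\|V(\widehat\rho_n)-V(\rho)\|_2^2\le(68/75)^k\,\bar v^2/n$.*

*(b) Let $\rho=U\rho_0U^*$, with $U$ Haar distributed and $\rho_0$ any state. Then $\mathbb E_U\|V(\rho)-\bar v\mathbf 1\|\le\big((1+\sqrt2)/3\big)^k=o(\bar v)$. As $k\to\infty$, for any $n=n(k)$, we have $\sqrt{n/\bar v}\,\|Z\|\to2$ in probability.*

*Proof.* See Appendix 8.4.

By part (a), $(2+o(1))\sqrt{\|V(\widehat\rho_n)\|/n}$ is an asymptotically valid error bar in operator norm, uniformly over all states. By part (b), the constant $2$ cannot be lowered.

### 3.2 A deterministic model for the estimator

On $\mathbb C^d\oplus\mathbb C^d$ define
$$
S=\frac1{\sqrt n}\begin{pmatrix}0&\sqrt V\\ \sqrt V&0\end{pmatrix},\qquad M=(\rho\oplus0)+S,
$$
and let $m_k=\lceil(6/5)^k\rceil$.

**Theorem 2.** *Let $\rho$ be any state, let $n\ge1$, and let $L$ be the span of $m_k$ leading eigenvectors of $\rho$. There is a data-dependent unitary $U$ on $\mathbb C^d\oplus\mathbb C^d$, equal to the identity on $L\oplus0$, such that*
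$$
\mathbb E\,\|U(Z\oplus0)U^*-S\|\le C\,\frac{d^{-1/80}}{\sqrt n}, \tag{3.2}
$$
$$
\mathbb E\,\|U(\widehat\rho_n\oplus0)U^*-M\|\le C\,\frac{d^{-1/80}}{\sqrt n}+\lambda_{m_k+1}. \tag{3.3}
$$
*The term $\lambda_{m_k+1}$ vanishes if $\mathrm{rank}(\rho)\le m_k$, and is always at most $(5/6)^k$.*

*Proof.* See Appendix 8.5.

By Weyl's inequality, (3.3) determines all the ordered eigenvalues of the LSE, with their multiplicities, up to the stated error. The eigenvalues of $M$ are the roots of
$$
\det\big(\mu^2\mathbf 1-\mu\rho-V(\rho)/n\big)=0 .
$$
By (3.2), $\sqrt n\|Z\|-\sqrt{v_1}\to0$ in probability. The constant $2$ in Theorem 1 can therefore be replaced by $1+o(1)$ whenever $v_1$ stays away from zero. We have not optimised the exponent $1/80$; by Proposition 3(b) it cannot exceed $\frac12\log_2\frac65\approx0.13$.

The model is explicit when $\rho=|\psi\rangle\langle\psi|$ and $\psi$ is an eigenvector of $V$, necessarily with eigenvalue $\gamma$. The plane spanned by $\psi\oplus0$ and $0\oplus\psi$ is then invariant under $M$. The two eigenvalues in this plane, and the squared overlaps of their eigenvectors with $\psi\oplus0$, are
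$$
\mu_\pm=\frac12\Big(1\pm\sqrt{1+4\gamma/n}\Big),\qquad f_\pm=\frac12\Big(1\pm\frac1{\sqrt{1+4\gamma/n}}\Big). \tag{3.4}
$$
The other eigenvalues of $M$ are $\pm\sqrt{v/n}$, where $v$ runs over the remaining eigenvalues of $V$.

Since $f_++f_-=1$, the part of $\psi$ missed by the leading eigenvector is carried by an eigenvector with a negative eigenvalue. More generally, the leading eigenvectors of both signs nearly span the state, and a second batch of data can be used to reassemble it.

**Corollary 1.** *Let $P$ project onto the $\min(3m_k,d)$ eigenvectors of $\widehat\rho_n$ whose eigenvalues are largest in absolute value. Let $\widehat\rho_n'$ be an independent copy of $\widehat\rho_n$. For every state and every $n\ge1$,*
$$
\mathbb E\|P\widehat\rho_n'P-\rho\|_2^2\le Cd^{-1/80}.
$$

*Proof.* See Appendix 8.5.

## 4 Cross-validated and projected estimators

For a Hermitian matrix $Y$, let $[Y]_\kappa$ be its truncation to the $\kappa$ eigenvalues of largest absolute value. The cross-validated estimator of [1] is defined for $n$ divisible by $5$. The repetitions of each setting are split into five equal batches. Let $\widehat\rho^{(j)}$ be the LSE of batch $j$, and $\widehat\rho^{(-j)}$ that of the other four. Then
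$$
\widehat\rho_n^{(cv)}=[\widehat\rho_n]_{\widehat\kappa},\qquad \widehat\kappa\in\underset{1\le\kappa\le d}{\arg\min}\ \frac15\sum_{j=1}^5\big\|[\widehat\rho^{(-j)}]_\kappa-\widehat\rho^{(j)}\big\|_2^2 .
$$
We also consider the density matrix $\widehat\rho_n^{(pls)}$ closest to $\widehat\rho_n$ in Frobenius norm [5, 19]. This is the physical estimator of [1] with threshold zero.

**Theorem 3.** *For every state,*
$$
\mathbb E\|\widehat\rho_n^{(cv)}-\rho\|_2^2\le C\min_{1\le r\le d}\Big\{\sum_{j>r}\lambda_j^2+\frac{h_\rho(r)}n\Big\}.
$$
*If $\rho\in\mathcal S_{d,r}$, then also*
$$
\mathbb E\|\widehat\rho_n^{(pls)}-\rho\|_2^2\le C\frac{h_\rho(r)}n,\qquad \mathbb E\|\widehat\rho_n^{(pls)}-\rho\|_1^2\le C\frac{r\,h_\rho(r)}n .
$$
*In particular, both estimators have mean square Frobenius error at most $CH_k(r)/n$ on $\mathcal S_{d,r}$, for all $r$ simultaneously.*

*Proof.* See Appendix 8.6.

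We compare $H_k(r)$ with the earlier factor $\min\{rk,(5/3)^k\}$. Since $H_k(r)\le\min\{r,(5/3)^k\}$, the logarithm of the dimension disappears. If $r$ is the size of a Hamming ball of radius $\alpha k$, then
$$
H_k(r)=(5/3)^k\,\mathbb P\big(\mathrm{Bin}(k,2/5)\le\alpha k\big).
$$
Write $\mathsf h$ for the binary entropy in bits. For $r=d^{\mathsf h(\alpha)+o(1)}$ and $0<\alpha\le2/5$, this gives
$$
H_k(r)=r\,(2/3)^{\alpha k}\,d^{o(1)} .
$$
The gain is therefore a power of $d$ for all $r=d^a$ with $0<a<\mathsf h(2/5)\approx0.971$. At $r=(5/3)^k$ it is about $d^{0.12}$. For the typical states of Proposition 3(b), the same estimators achieve the rate $r(5/6)^k/n$.

## 5 Lower bounds for spectral estimators

Call a Hermitian estimator $\tau_n$ *spectral* if it commutes with $\widehat\rho_n$. Its eigenvalues may depend on all the data, and even on $\rho$. The penalised, physical, cross-validated and oracle estimators of [1] are all spectral.

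**Theorem 4.** *Let $\tau_n$ be spectral.*

*(a) For every $k$ and every $1\le r\le d$,*
$$
\liminf_{n\to\infty}\ n\sup_{\rho\in\mathcal S_{d,r}}\mathbb E\|\tau_n-\rho\|_2^2\ \ge\ (1-1/d)\,H_k(r).
$$
*(b) For fixed $n$ and $\rho=|0\rangle\langle0|^{\otimes k}$,*
$$
\liminf_{k\to\infty}\ \mathbb E\|\tau_n-\rho\|_2^2\ \ge\ \frac2{n+4}.
$$

*Proof.* (a) Let $\mathcal B\subseteq\{0,1\}^k$ consist of $r$ strings of smallest Hamming weight. Let $\rho$ be diagonal in the standard basis, with distinct positive entries on $\mathcal B$ and zeros elsewhere. Put
$$
\|Y\|_{\mathcal B}^2=\sum_{x\in\mathcal B}\sum_{y\ne x}|Y_{xy}|^2,\qquad g=\min_{x\in\mathcal B,\,y\ne x}|\rho_{xx}-\rho_{yy}|>0 .
$$
With $\Delta=\tau_n-\rho$, the relation $[\tau_n,\widehat\rho_n]=0$ reads $[\rho,Z-\Delta]=[Z,\Delta]$. Hence $g\|Z-\Delta\|_{\mathcal B}\le2\|Z\|\|\Delta\|_2$, and
$$
\|Z\|_{\mathcal B}\le(1+2\|Z\|/g)\,\|\Delta\|_2 .
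$$
For fixed $k$ we have $\mathbb E\|Z\|_2^3=O(n^{-3/2})$. Using $(1+t)^{-2}\ge1-2t$, we obtain
$$
n\,\mathbb E\|\Delta\|_2^2\ge n\,\mathbb E\|Z\|_{\mathcal B}^2-O(n^{-1/2}).
$$
The quantity $n\mathbb E\|Z\|_{\mathcal B}^2$ does not depend on $n$ and is continuous in $\rho$. After letting $n\to\infty$, we may therefore let $\rho\to|0\rangle\langle0|^{\otimes k}$.

At that state, the mean of $X$ in each setting is diagonal. For a uniformly random setting, the tensor factors of $X$ are independent. In each factor the entries $00$, $01$ and $10$ have mean square modulus $3/2$, and the entry $11$ has $1/2$. Thus
$$
n\sum_{y\ne x}\mathbb E|Z_{xy}|^2=3^{-k}\Big(3^{k-|x|}2^{|x|}-(3/2)^{k-|x|}2^{-|x|}\Big)\ge(1-1/d)(2/3)^{|x|}.
$$
Summing over $x\in\mathcal B$ proves (a).

(b) Formula (3.4) applies with $\gamma=1$. We have $\mu_+>1$, and all other eigenvalues of $M$ are at most $\sqrt{2/3}$. By Theorem 2 and the Davis–Kahan theorem, the top eigenvalue of $\widehat\rho_n$ is simple with probability tending to one, and its eigenvector $\phi$ satisfies $f:=\langle\phi|\rho|\phi\rangle\to f_+$ in probability. On that event $\phi$ is also an eigenvector of $\tau_n$, so
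$$
\|\tau_n-\rho\|_2^2\ge2\big\|(\mathbf 1-|\phi\rangle\langle\phi|)\rho\phi\big\|^2=2f(1-f)\ \to\ 2f_+f_-=\frac2{n+4}.\qquad\square
$$

Theorems 3 and 4 show that the asymptotic minimax risk of spectral estimators is of order $3^kH_k(r)/N$ at every rank. Since $3^kH_k(r)\ge r(5/2)^k$, these estimators never attain the order $rd/N$.

The restriction to spectral estimators matters. With two repetitions per setting, part (b) gives a limiting error of at least $1/3$, while the estimator of Corollary 1 has exponentially small error.

Next, let $\widehat\rho_n^{(pen)}$ be the rank-penalised estimator of [1], which keeps the eigenvalues of modulus at least $\nu$. No single noise level serves all states.

**Proposition 4.** *Let $k$ be sufficiently large, $n\ge d^2$, and $\nu\ge0$ any deterministic threshold. Then for $r=1$ or for $r=d$,*
$$
\sup_{\rho\in\mathcal S_{d,r}}\mathbb E\|\widehat\rho_n^{(pen)}-\rho\|_2^2\ge d^{1/10}\,\frac{H_k(r)}n .
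$$

*Proof.* Let $j=\lfloor k/50\rfloor$ and $t=\sqrt{(2/3)^j/n}$. Both $d^{-1/80}/\sqrt n$ and $\sqrt{\bar v/n}$ are $o(t)$.

If $\nu\le t/2$, take a pure product state. By Theorem 2, with probability $1-o(1)$ the LSE has at least $\binom kj\ge50^j$ eigenvalues below $-t/2$. All of them are kept. Since $\rho\ge0$, the squared error is then at least $(100/3)^j/(4n)$. The claim for $r=1$ follows from $100/3>2^5$.

If $\nu>t/2$, use Proposition 3(b) to choose $\psi$ with $\|V(|\psi\rangle\langle\psi|)\|\le2\bar v$. Let $\rho=(1-dt/4)|\psi\rangle\langle\psi|+(t/4)\mathbf 1$, which is a state because $t\le1/d$. It has $v_1\le2\bar v$, so $\|Z\|<t/4$ with probability $1-o(1)$. The estimator then has rank at most one, and its squared error is at least $(d-1)t^2/16$. This exceeds $d^{1/5}H_k(d)/n$ for large $k$, since $H_k(d)=(5/3)^k$. $\square$

## 6 Examples

Formula (3.4) applies to pure product states. It applies to stabiliser states such as GHZ, because $V$ is then a linear combination of stabilisers. It also applies to the W state prepared in [3], because $V$ then commutes with permutations of the ions and with the number of excitations.

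For the GHZ state, $V$ is within $3^{-k}$ of the diagonal matrix with entries $\frac12\big((2/3)^{|x|}+(2/3)^{k-|x|}\big)$. For the W state, the non-zero eigenvalues of $\rho_A$ are among $|A|/k$ and $1-|A|/k$. Hence $\gamma\to5/9$ and $v_1\le2/3+o(1)$, while $|0\cdots0\rangle$ is an eigenvector of $V$ with eigenvalue $2/3$. Theorem 2 gives the following limits as $k\to\infty$ with $n$ fixed.

| State | $\gamma$ | Top eigenvalue of the LSE | Second eigenvalue |
|---|---|---|---|
| pure product | $1$ | $\frac12\big(1+\sqrt{1+4/n}\big)$ | $\sqrt{2/(3n)}$ |
| W | $5/9$ | $\frac12\big(1+\sqrt{1+20/(9n)}\big)$ | $\sqrt{2/(3n)}$ |
| GHZ | $1/2$ | $\frac12\big(1+\sqrt{1+2/n}\big)$ | $\sqrt{1/(2n)}$ |
| Haar random pure | $0$ | $1$ | $0$ |

For large $k$, a rank test based on the semicircle radius $2\sqrt{\bar v/n}$ would declare the first three states mixed. That radius falls below $\sqrt{2/(3n)}$ only at $k=10$, and below $\sqrt{1/(2n)}$ at $k=12$. This may explain why the outliers were not seen in the simulations of [1, 6], which use four to six qubits.

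In the first three rows the top eigenvalue exceeds one. Replacing it by one lowers the limiting squared error of the rank-one truncation by $(\mu_+-1)(\mu_++1-2f_+)>0$. This is consistent with the finding of [1] that the physical estimator can beat the oracle truncation.

## 7 Conclusions and outlook

The noise in the LSE is described by an operator built from the marginals of the state. This operator fixes the large eigenvalues of the LSE, can be estimated from the data, and controls the risk of spectral truncation. Cross-validation adapts to it without tuning and reaches the best worst-case rate available to any spectral estimator.

Two questions remain open here. The first is the optimal exponent in Theorem 2, together with constants that are useful at around ten ions. The second is how far the refitting in Corollary 1 can be pushed, since our lower bounds do not apply to estimators that rotate the eigenvectors.

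## 8 Appendix

### 8.1 Proof of Proposition 1

For a state $\tau$, let $\mathsf E_\tau$ denote the expectation over a uniform setting $\mathbf s$ and an outcome $\mathbf o\sim p_\tau(\cdot|\mathbf s)$. For $\mathbf b\in\{I,x,y,z\}^k$,
$$
\mathrm{Tr}(\sigma_{\mathbf b}X)=\prod_{i:\,b_i\ne I}3\,o_i\,\delta_{s_i,b_i}.
$$
Hence $\mathsf E_\tau|\mathrm{Tr}(\sigma_{\mathbf b}X)\mathrm{Tr}(\sigma_{\mathbf c}X)|=\prod_i\Gamma(b_i,c_i)$, where $\Gamma(b,c)=1$ if $b$ or $c$ equals $I$, and $\Gamma(b,c)=3\delta_{bc}$ otherwise. The matrix $\Gamma$ is symmetric and nonnegative with row sums $4$, so its norm is $4$. For $O=\sum O_{\mathbf b}\sigma_{\mathbf b}$ we get
$$
\mathsf E_\tau|\mathrm{Tr}(OX)|^2\le4^k\sum_{\mathbf b}|O_{\mathbf b}|^2=2^k\|O\|_2^2. \tag{8.1}
$$
Item 2 follows by independence, on bounding variances by second moments and dividing by $N$.

Let $P_\alpha$ run over the six projections $P^s_o$. We have $(3P_\alpha-\mathbf 1)^2=3P_\alpha+\mathbf 1$. Checking on the Pauli basis gives
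$$
\Phi(Y)=\sum_\alpha\tfrac13\mathrm{Tr}(YP_\alpha)\,\big(P_\alpha+\tfrac13\mathbf 1\big). \tag{8.2}
$$
Therefore $\mathsf E_\rho X^2=3^kV$, and
$$
n\,\mathbb EZ^2=V-3^{-k}D,\qquad D=3^{-k}\sum_{\mathbf s}\bar X_{\mathbf s}^2,\qquad \bar X_{\mathbf s}=\sum_{\mathbf o}p_\rho(\mathbf o|\mathbf s)X(\mathbf s,\mathbf o).
$$
Now $X(\mathbf s,\mathbf o)=\sum_{\mathbf o'}\prod_i(3\delta_{o_io_i'}-1)P^{\mathbf s}_{\mathbf o'}$, and the coefficients are symmetric in $\mathbf o,\mathbf o'$. Thus $\bar X_{\mathbf s}=\sum_{\mathbf o}\mathrm{Tr}(\rho X(\mathbf s,\mathbf o))P^{\mathbf s}_{\mathbf o}$. By (8.1), every state $\tau$ satisfies
$$
0\le\mathrm{Tr}(\tau D)=\mathsf E_\tau|\mathrm{Tr}(\rho X)|^2\le2^k,
$$
which proves item 1. Item 3 follows from $\|X\|=2^k$, $\|X\|_2=5^{k/2}$ and $5/9<2/3$. $\square$

### 8.2 Proof of Proposition 2

We use the factorisation in King's proof [15] of multiplicativity for entanglement breaking channels, and keep track of the products of eigenvalues that appear in it. Let
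$$
\varphi_k(t)=\sum_{x\in\{0,1\}^k}\big((2/3)^{|x|}-t\big)_+ .
$$
We claim that for every state there is a finite family of matrices $T_\omega$ of a common size, indexed by numbers $\omega>0$, such that $T(z)=\sum_\omega\omega^zT_\omega$ satisfies:

- (i) $T(1/2)T(1/2)^*=V(\rho)$;
- (ii) $\|T(iy)\|\le1$ for all real $y$;
- (iii) $\mathrm{Tr}(T_\omega T_{\omega'}^*)=0$ for $\omega\ne\omega'$;
- (iv) $\sum_\omega(\omega-t)_+\|T_\omega\|_2^2\le\varphi_k(t)$ for all $t>0$.

We argue by induction. For $k=0$ take the single scalar $T_1=1$.

For $k\ge1$, write $\frac13\mathrm{Tr}_1[(P_\alpha\otimes\mathbf 1)\rho]=p_\alpha\rho_\alpha$, with $\rho_\alpha$ a state of $k-1$ ions. By (8.2),
$$
V(\rho)=\sum_\alpha G_\alpha\otimes V(\rho_\alpha),\qquad G_\alpha=p_\alpha\big(P_\alpha+\tfrac13\mathbf 1\big).
$$
The matrix $G=\sum_\alpha G_\alpha=\Phi(\rho_{\{1\}})$ has eigenvalues $g_1,g_2\in[2/3,1]$ with sum $5/3$. Let $E_1,E_2$ be corresponding rank-one eigenprojections. Let $T^\alpha_\omega$ be the family for $\rho_\alpha$, extended by zero to all $\omega>0$. Define the block rows
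$$
T_\omega=\Big[\sum_{l=1,2}g_l^{-1/2}E_lG_\alpha^{1/2}\otimes T^\alpha_{\omega/g_l}\Big]_\alpha,\qquad\text{so that}\qquad T(z)=\big[G^{z-1/2}G_\alpha^{1/2}\otimes T^\alpha(z)\big]_\alpha .
$$
Property (i) is immediate. Property (ii) follows from
$$
T(iy)T(iy)^*\le\sum_\alpha G^{iy-1/2}G_\alpha G^{-iy-1/2}\otimes\mathbf 1=\mathbf 1 .
$$
For each $l$, the numbers $q_l(\alpha)=\mathrm{Tr}(E_lG_\alpha)/g_l$ form a probability vector, and
$$
\mathrm{Tr}(T_\omega T_{\omega'}^*)=\sum_{l,\alpha}q_l(\alpha)\,\mathrm{Tr}\big(T^\alpha_{\omega/g_l}T^{\alpha*}_{\omega'/g_l}\big).
$$
This gives (iii). It also bounds the left side of (iv) by
$$
\sum_lg_l\,\varphi_{k-1}(t/g_l)=\sum_{x\in\{0,1\}^{k-1}}\sum_l\big(g_l(2/3)^{|x|}-t\big)_+ .
$$
By convexity this is largest when $\{g_1,g_2\}=\{1,2/3\}$, where it equals $\varphi_k(t)$. The claim is proved.

Now fix $t>0$ and split $T(1/2)=F_0+F_1$, where
$$
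F_0=\sum_\omega\min\big(\sqrt\omega,\,t/\sqrt\omega\big)T_\omega,\qquad F_1=\sum_\omega\frac{(\omega-t)_+}{\sqrt\omega}\,T_\omega .
$$
The coefficients of $F_0$ equal $\sqrt t\,e^{-|\log(\omega/t)|/2}$. The Fourier transform of the Cauchy density therefore gives
$$
F_0=\sqrt t\int_{\mathbb R}t^{-iy}\,T(iy)\,\frac{2\,dy}{\pi(1+4y^2)},
$$
and $\|F_0\|\le\sqrt t$ by (ii). By (iii) and (iv), $\|F_1\|_2^2\le\varphi_k(t)$. Hence
$$
h_\rho(m)=\|T(1/2)\|_{(m)}^2\le\big(\sqrt{mt}+\sqrt{\varphi_k(t)}\big)^2\le2\big(mt+\varphi_k(t)\big).
$$
At $t=w_m$ the right side equals $2H_k(m)$. $\square$

### 8.3 Proof of Theorem 1

We rely on the following known result.

**Proposition 5** ([11–13]). *Let $Y$ be a sum of independent centred Hermitian $p\times p$ matrices of norm at most $R$, with $p\ge2$. Suppose that $a_-^2\mathbf 1\le\mathbb EY^2\le a^2\mathbf 1$, and that $\mathbb E|\mathrm{Tr}(OY)|^2\le c^2\|O\|_2^2$ for all $O$. Then for $t\ge\log p$, with probability at least $1-2pe^{-t}$,*
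$$
2a_--C\eta\le\|Y\|\le2a+C\eta,\qquad \eta=\sqrt{ac}\,t^{3/4}+c\,t^{1/2}+R^{1/3}a^{2/3}t^{2/3}+Rt .
$$

Indeed, Corollary 2.3 and Theorem 2.4 of [13] place $\|Y\|$ within $C\eta$ of the norm of the free model $Y_{\rm free}$. Lehner's formula [13, (1.6)] reads
$$
\lambda_{\max}(\pm Y_{\rm free})=\inf_{T>0}\lambda_{\max}\big(T^{-1}+\mathbb E[YTY]\big).
$$
The choice $T=\mathbf 1/a$ bounds this above by $2a$. If $T$ has least eigenvalue $\theta$, the expression is at least $1/\theta+\theta a_-^2\ge2a_-$.

**Lemma 1.** *Let $u\ge\bar v$. Let $\Pi$ be a fixed projection with $\|\Pi V\Pi\|\le u$, and $e$ a fixed unit vector with $\langle e|V|e\rangle\le u$. Each of the bounds*
$$
\|\Pi Z\Pi\|\le(2+\delta)\sqrt{u/n},\qquad \|Ze\|\le(2+\delta)\sqrt{u/n}
$$
*fails with probability at most $\varepsilon/(2d)$. Moreover, $\mathbb E\|\Pi Z\Pi\|\le C\sqrt{u/n}$.*

*Proof.* Apply Proposition 5 to $Y=\Pi Z\Pi$, and to the $(d+1)\times(d+1)$ matrix $Y=\begin{pmatrix}0&Ze\\ e^*Z&0\end{pmatrix}$. By Proposition 1, in both cases we may take
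$$
a=\sqrt{u/n},\qquad c=\sqrt{2\beta/n}\le\sqrt2\,(4/5)^{k/2}a,\qquad R=2\beta/n\le2\,(8/15)^{k/2}a .
$$
Choose $t=\log(8d^2/\varepsilon)$. Since $(8/15)^{1/6}<(4/5)^{1/4}$, we have $\eta\le C(4/5)^{k/4}ta$, which gives the two bounds. Since $k(4/5)^{k/4}$ is bounded, $2+\delta\le C(1+\log(1/\varepsilon))$. Integrating the tail gives the expectation. $\square$

Let $e_1,\dots,e_d$ be the ordered eigenvectors of $V$. Let $\Pi_j$ project onto the span of $e_j,\dots,e_d$, and put $u_j=\max(v_j,\bar v)$. With probability at least $1-\varepsilon$, both bounds of Lemma 1 hold for all triples $(\Pi_j,e_j,u_j)$. The case $\Pi_1=\mathbf 1$ is the operator norm bound. Further,
$$
\|Z\|_{(m)}\le\|Z-\Pi_mZ\Pi_m\|_2+\sqrt m\,\|\Pi_mZ\Pi_m\|\le\Big(2\sum_{j<m}\|Ze_j\|^2\Big)^{1/2}+\sqrt m\,\|\Pi_mZ\Pi_m\| .
$$
We have $\sum_{j\le m}u_j\le2h_\rho(m)$ and $mu_m\le h_\rho(m)$, so the right side is at most $3(2+\delta)\sqrt{h_\rho(m)/n}$. Integrating the tail gives the upper bound in (3.1).

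For the lower bound, use $\|Z\|_{(m)}^2\ge\sum_{j\le m}\langle e_j|Z^2|e_j\rangle$. By Proposition 1, the mean of this sum is at least $(h_\rho(m)-m\beta)/n$, and $m\beta\le(4/5)^kh_\rho(m)$. $\square$

### 8.4 Proof of Proposition 3

(a) The map $\Phi$ multiplies $\mathbf 1$ by $5/3$ and each $\sigma_s$ by $1/3$. If $\mathbf b$ has $j$ entries different from $I$, then $\mathbb E|\mathrm{Tr}(\sigma_{\mathbf b}Z)|^2\le3^j/N$. Thus
$$
\mathbb E\|\Phi^{\otimes k}(Z)\|_2^2\le\frac1{dN}\Big(\frac{25}9+3\cdot\frac39\Big)^k=\frac{(17/27)^k}n=\Big(\frac{68}{75}\Big)^k\frac{\bar v^2}n .
$$

(b) For the first claim, convexity reduces us to a Haar random pure state. Let $d_A=2^{|A|}$. The formula $\mathbb E\,\mathrm{Tr}\rho_A^2=(d_A+d_{A^c})/(d+1)$ of [20] gives $\mathbb E\|\rho_A-\mathbf 1/d_A\|_2^2\le1/d_{A^c}$. Since $V(\mathbf 1/d)=\bar v\mathbf 1$, equation (2.1) yields
$$
\mathbb E_U\|V-\bar v\mathbf 1\|\le\mathbb E_A2^{-|A^c|/2}=\big((1+\sqrt2)/3\big)^k .
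$$
By Markov's inequality and Proposition 1, for all $U$ outside a set of vanishing probability, every eigenvalue of $\mathbb EZ^2$ equals $(1+o(1))\bar v/n$. Apply both sides of Proposition 5 with $t=2\log(2d)$. As in Lemma 1, $\eta=o(\sqrt{\bar v/n})$. $\square$

### 8.5 Proofs of Theorem 2 and Corollary 1

The idea is that the noisy directions span a small subspace, and $Z$ maps this subspace almost entirely into its orthogonal complement, with an almost deterministic Gram matrix.

*Step 1: the subspace.* Write $m=m_k$. Let $Q$ project onto the span of $L$ and $e_1,\dots,e_m$, and let $Q^\perp=\mathbf 1-Q$. The rank $\ell$ of $Q$ is at most $4(6/5)^k$, so
$$
\ell^2\beta\le16\,(24/25)^k\le16\,d^{-1/20}. \tag{8.3}
$$
Put $u=h_\rho(m)/m$. Then $u\ge\bar v$ and $\|Q^\perp VQ^\perp\|\le v_m\le u$. By Proposition 2 and Hölder's inequality,
$$
u\le2\Big(\frac1m\sum_{j=1}^dw_j^8\Big)^{1/8}\le2\Big[\tfrac56\big(1+(2/3)^8\big)\Big]^{k/8}\le2\,d^{-1/40}, \tag{8.4}
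$$
because $\frac56(1+(2/3)^8)<0.866<2^{-1/5}$.

*Step 2: the diagonal blocks are small.* Applying Proposition 1(2) to each matrix entry gives, for any fixed matrix $Y$,
$$
\sum_i\mathbb E\|QZ_iY\|_2^2=\mathbb E\|QZY\|_2^2\le\frac{\ell\beta}n\|Y\|_2^2. \tag{8.5}
$$
In particular $\mathbb E\|QZQ\|_2^2\le\ell^2\beta/n$. Together with Lemma 1, (8.3) and (8.4), this shows that
$$
\mathbb E\|QZQ\|+\mathbb E\|Q^\perp ZQ^\perp\|\le Cd^{-1/80}/\sqrt n. \tag{8.6}
$$

*Step 3: the Gram matrix concentrates.* In the expansion
$$
Q(Z^2-\mathbb EZ^2)Q=\sum_iQ(Z_i^2-\mathbb EZ_i^2)Q+\sum_{i<j}Q(Z_iZ_j+Z_jZ_i)Q,
$$
all terms are orthogonal for the inner product $\mathbb E\,\mathrm{Tr}(Y^*Y')$. The first sum has mean square Frobenius norm at most
$$
(2\beta/n)^2\,\mathrm{Tr}(Q\,\mathbb EZ^2)\le4\beta^2\ell/n^3 .
$$
For the second sum, condition on $Z_j$ and apply (8.5) with $Y=Z_jQ$. Its mean square norm is at most
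$$
2\sum_{i\ne j}\mathbb E\|QZ_iZ_jQ\|_2^2\le\frac{2\ell\beta}n\sum_j\mathbb E\|Z_jQ\|_2^2\le\frac{2\ell^2\beta}{n^2}.
$$
Since $QZQ^\perp ZQ=QZ^2Q-(QZQ)^2$, Proposition 1(1) now gives
$$
\mathbb E\big\|QZQ^\perp ZQ-QVQ/n\big\|\le\frac{\sqrt{6\ell^2\beta}+\beta+\ell^2\beta}n\le C\,\frac{d^{-1/40}}n. \tag{8.7}
$$

*Step 4: the unitary.* Let $K=\mathrm{Ran}(Q)\oplus0$. Define $B,B':K\to K^\perp$ by
$$
B(x\oplus0)=Q^\perp Zx\oplus0,\qquad B'(x\oplus0)=0\oplus\sqrt{V/n}\,x,
$$
and extend them by zero on $K^\perp$. Then
$$
\|(Z\oplus0)-B-B^*\|\le\|QZQ\|+\|Q^\perp ZQ^\perp\|,\qquad \|S-B'-B'^*\|\le\sqrt{u/n}. \tag{8.8}
$$
As $\dim K^\perp\ge\dim K$, there are polar decompositions $B=J|B|$ and $B'=J'|B'|$ with isometries $J,J':K\to K^\perp$. Choose a unitary $U$ that equals the identity on $K$ and satisfies $UJ=J'$. Positive matrices obey $\|\sqrt Y-\sqrt{Y'}\|\le\|Y-Y'\|^{1/2}$, so
$$
\|UBU^*-B'\|=\big\||B|-|B'|\big\|\le\big\|QZQ^\perp ZQ-QVQ/n\big\|^{1/2}.
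$$
Combining this with (8.4) and (8.6)–(8.8) proves (3.2).

Finally, $U$ commutes with $[\rho]_m\oplus0$, and $0\le\rho-[\rho]_m\le\lambda_{m+1}\mathbf 1$. Hence
$$
\|U(\rho\oplus0)U^*-\rho\oplus0\|\le\lambda_{m+1}\le1/m, \tag{8.9}
$$
which gives (3.3). $\square$

*Proof of Corollary 1.* Let $\epsilon=\|U(\widehat\rho_n\oplus0)U^*-M\|$. Truncating $\rho$ and $V$ to rank $m$ shows that $M$ is within $\sqrt u+\lambda_{m+1}$ of a matrix of rank at most $3m$. By Weyl's inequality, every unit vector $x\in\mathrm{Ran}(P^\perp)$ satisfies $\|\widehat\rho_nx\|\le\epsilon+\sqrt u+\lambda_{m+1}$.

Put $y=U(x\oplus0)$ and $\Sigma=\mathbf 1\oplus(-\mathbf 1)$. The identity $\Sigma M+M\Sigma=2(\rho\oplus0)$ and (8.9) give
$$
\langle x|\rho|x\rangle\le\mathrm{Re}\langle\Sigma y|My\rangle+\lambda_{m+1}\le2\epsilon+\sqrt u+2\lambda_{m+1}.
$$
Thus $\mathbb E\|P^\perp\rho P^\perp\|\le Cd^{-1/80}$. Moreover,
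$$
\|\rho-P\rho P\|_2^2\le2\|P^\perp\rho\|_2^2\le2\|P^\perp\sqrt\rho\|^2=2\|P^\perp\rho P^\perp\| .
$$
The remaining part of the error, $P(\widehat\rho_n'-\rho)P$, is orthogonal to this one. By Proposition 1(2) and independence, its mean square norm is at most $9m^2\beta\le Cd^{-1/20}$. $\square$

### 8.6 Proof of Theorem 3

Write $b(\kappa)=(\sum_{j>\kappa}\lambda_j^2)^{1/2}$. The second part of the next lemma says that a truncation can be accurate only if the noise is small at its rank. This is what lets us pass from the training folds to the full data.

**Lemma 2.** *Let $Y=\rho+F$ be Hermitian and $e(\kappa)=\|[Y]_\kappa-\rho\|_2$. For all $1\le\kappa,r\le d$,*
$$
b(\kappa)\le e(\kappa)\le b(\kappa)+3\|F\|_{(\kappa)}, \tag{8.10}
$$
$$
\|F\|_{(\kappa)}\le3e(\kappa)+2b(r)+2\|F\|_{(r)}. \tag{8.11}
$$

*Proof.* The first inequality in (8.10) is the Eckart–Young theorem. The same theorem gives $\|[Y]_\kappa-Y\|_2\le\|[\rho]_\kappa-Y\|_2$. Since $[Y]_\kappa-[\rho]_\kappa$ has rank at most $2\kappa$, expanding the squares yields
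$$
e(\kappa)^2-b(\kappa)^2\le2\,\mathrm{Tr}\big(F([Y]_\kappa-[\rho]_\kappa)\big)\le2\sqrt2\,\|F\|_{(\kappa)}\big(e(\kappa)+b(\kappa)\big).
$$
This proves (8.10).

If $\kappa<2r$, then $\|F\|_{(\kappa)}\le\sqrt2\|F\|_{(r)}$ and (8.11) holds. If $\kappa\ge2r$, let $s$ be the $\kappa$-th singular value of $Y$. By Eckart–Young,
$$
\sqrt{\kappa-r}\,s\le\|[Y]_\kappa-[\rho]_r\|_2\le e(\kappa)+b(r).
$$
Writing $F=([Y]_\kappa-\rho)+(Y-[Y]_\kappa)$, we get $\|F\|_{(\kappa)}\le e(\kappa)+\sqrt\kappa\,s\le e(\kappa)+\sqrt2\,(e(\kappa)+b(r))$. $\square$

*The cross-validated estimator.* Fix $r$. Let $Z^{(j)}$ and $Z^{(-j)}$ be the errors of $\widehat\rho^{(j)}$ and $\widehat\rho^{(-j)}$, and let $\Delta_j(\kappa)=[\widehat\rho^{(-j)}]_\kappa-\rho$. With the convention $0/0=0$, define
$$
\bar e(\kappa)^2=\frac15\sum_j\|\Delta_j(\kappa)\|_2^2,\qquad \zeta^2=\frac15\sum_j\|Z^{(-j)}\|_{(r)}^2,\qquad \xi=\max_{j,\kappa}\frac{|\mathrm{Tr}(Z^{(j)}\Delta_j(\kappa))|}{\|\Delta_j(\kappa)\|_2}.
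$$
Apart from a term independent of $\kappa$, the cross-validation criterion differs from $\bar e(\kappa)^2$ by at most $2\xi\bar e(\kappa)$. Hence $\bar e(\widehat\kappa)^2-\bar e(r)^2\le2\xi(\bar e(\widehat\kappa)+\bar e(r))$. With (8.10) this gives
$$
\bar e(\widehat\kappa)\le\bar e(r)+2\xi\le b(r)+3\zeta+2\xi .
$$
Next, $Z=\frac15\sum_jZ^{(-j)}$. Applying Lemma 2 to each fold gives $b(\widehat\kappa)\le\bar e(\widehat\kappa)$ and $\|Z\|_{(\widehat\kappa)}\le3\bar e(\widehat\kappa)+2b(r)+2\zeta$. Applying (8.10) to the full data then gives
$$
\|\widehat\rho_n^{(cv)}-\rho\|_2\le10\,\bar e(\widehat\kappa)+6b(r)+6\zeta\le16\,b(r)+36\,\zeta+20\,\xi .
$$

By Theorem 1, $\mathbb E\zeta^2\le Ch_\rho(r)/n$. It remains to bound $\xi$, which is a maximum of $5d$ ratios. Conditionally on the batches other than $j$, the ratio indexed by $(j,\kappa)$ is the modulus of a sum of independent centred variables. By Proposition 1, applied with $n/5$ repetitions, this sum has variance at most $5\beta/n$ and terms bounded by $10\sqrt{\beta/n}$. Bernstein's inequality and a union bound give
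$$
\mathbb E\xi^2\le Ck^2\beta/n\le C\bar v/n\le Ch_\rho(r)/n .
$$
This proves the oracle inequality.

*The projected estimator.* Let $\Delta=\widehat\rho_n^{(pls)}-\rho$. Since $\widehat\rho_n^{(pls)}$ is a projection onto a convex set containing $\rho$, we have $\|\Delta\|_2^2\le\mathrm{Tr}(Z\Delta)$. The matrix $\Delta$ is traceless and has at most $r$ negative eigenvalues, so $\|\Delta\|_1\le2\sqrt r\|\Delta\|_2$. Also $\|Z-[Z]_r\|\le\|Z\|_{(r)}/\sqrt r$. Therefore
$$
\|\Delta\|_2^2\le\|[Z]_r\|_2\|\Delta\|_2+\|Z-[Z]_r\|\,\|\Delta\|_1\le3\|Z\|_{(r)}\|\Delta\|_2 .
$$
Both bounds now follow from (3.1). The last assertion of the theorem follows from Proposition 2. $\square$
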